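# B-Privacy Does Not Add Up: Buying Many Proposals When No Voter Holds a Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

B-privacy, introduced by Breckenridge et al., rates a tally algorithm by the cost of bribing a weighted electorate to pass one proposal. A Decentralized Autonomous Organization (DAO), however, may vote on hundreds. We show that these costs do not add up, and that no tally algorithm that reveals winners can make them do so.

We study $T$ successive proposals, forward-looking voters with independent Gaussian utilities of variance $\sigma^2$, and an adversary who commits to one contract and settles at the end. Suppose that ties are impossible and no voter holds a majority. Fix an electorate that opposes the proposals, and let $\sigma\to0$ and $T\to\infty$ with $\sigma^2\log T\to0$. Then, under winner-only tallies, *all $T$ proposals together cost between two and three times as much as one*. For mean utilities $\pm1$ and a minimum decisive coalition of size $K$, the limiting cost lies between $2K$ and $\min\{3K,2K+4\}$. Both ends are best possible for every $K\ge2$.

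For $n$ equal voters with utilities $\mathcal N(1,1)$, the cost is $\Theta(n+\sqrt{n\log T})$. All our upper bounds hold in every equilibrium with as-if-pivotal voting, under every winner-revealing tally algorithm. An opposed majority holder, in contrast, forces cost $\Omega(T)$.

## 1 Introduction

Breckenridge et al. [1] measure the privacy of a weighted vote by the smallest bribery budget that changes its result. They raise this budget by noising the tally. The most that such a defense can achieve is the cost under the *winner-only* tally, where the adversary must compensate a winning coalition for the harm the proposal does.

One might expect that an adversary who wants $T$ harmful proposals must pay this compensation $T$ times. The following example shows otherwise.

**Example 1 (Rotating bribes).** Alice, Bob and Carol have equal weight. Each loses 1 whenever a proposal passes, so a single proposal costs about 2 to buy. The adversary promises these payments after the last of $T$ proposals.

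| Rejections mod 3 | Alice | Bob | Carol |
|---|---|---|---|
| 0 | 0 | 1.1 | 2.2 |
| 1 | 2.2 | 0 | 1.1 |
| 2 | 1.1 | 2.2 | 0 |

In every row, one more rejection takes 1.1 from each of two voters. So the last proposal passes whatever happened earlier. The one before it then passes for the same reason, and so on. **A budget of 6.6 buys all $T$ proposals.**

The contract never looks at a ballot or a margin, so hiding them does not help. This raises two questions.

- **Q1. How much protection can any tally algorithm give to a sequence of proposals?**
- **Q2. How does that protection depend on the voting weights?**

**Paying with future proposals.** The rotation in Example 1 pays every voter, which is wasteful when a few whales decide the vote. Our main attack makes substantial payments only to a cheapest winning coalition. It controls everyone else with a second currency: a promise to leave the last one or two proposals alone. The promise is activated only by a rejection, so it almost never has to be kept.

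**Limitations.** The electorate is fixed and $T$ is known. Voters are risk-neutral, do not discount, and cannot make binding agreements with each other. The adversary can commit. Our sharp constants concern the small-noise limit. At the noise level $\sigma=1$ used in [1], we prove upper bounds for general weights, but a matching lower bound only for equal weights.

### Contributions

Except in the last item, we assume that ties are impossible and no voter holds a majority.

- **A prior-free attack (Section 4).** For bounded utilities with any joint distribution, a budget independent of $T$ passes every proposal.
- **The price of a sequence (Section 6).** In the small-noise limit, the best tally algorithm makes a long sequence cost two to three times as much as one proposal. For mean utilities $\pm1$, we find the exact extremes of this cost for each size $K\ge2$ of the minimum decisive coalition (MDC).
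- **Unit noise (Section 7).** For $\sigma=1$ and bounded means, the cost grows at most like $\sqrt{\log T}$. We determine its order in both $n$ and $T$ for equal, opposed voters.
- **Majority whales (Section 5).** An opposed voter who holds a majority makes the cost grow at least linearly in $T$.

Longer proofs are in Appendix A.

## 2 Related Work

**Weighted voting privacy.** The bribery game, its cost measure and the MDC come from [1], which treats proposals one at a time and approximates B-privacy numerically. Recent work studies the margins needed by differentially private voting rules [11] and Sybil attacks on DAO voting rules [12]. We know of no earlier analysis of B-privacy across proposals.

**Vote buying.** Dal Bó [2] shows that a committee can be captured at no cost when payments may depend on individual votes, and examines secrecy as a defense. Louis-Sidois and Musolff [3] find the cheapest bribes that succeed in all equilibria under private preferences. Chen and Zápal [4] let the buyer approach voters in sequence. These works price a single decision.

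**Majority cycles.** Exploiting cycles in majority preference is an idea of McKelvey [5], and Nakamura [6] relates cycles to the absence of veto players. Closest to our work, Ali et al. [7] show that an agenda setter who can bundle policies with transfers obtains her favorite policy from forward-looking voters under any veto-proof rule. Example 1 adapts this mechanism. Their agenda setter rewrites the proposal between rounds, and only the final policy matters. Our adversary has no control over the ballot, and voters are harmed in every round. Our main contribution is to determine how large the bribes must be.

**Linked incentives.** Reusing one reward or punishment across many tasks is familiar from Abreu, Milgrom and Pearce [8] and Laux [9]. Jackson and Sonnenschein [10] use linked decisions in place of money, as our second currency does.

## 3 Voting Framework

There are $n$ voters with weights $w_i>0$ and total weight $W$. A coalition is *winning* if its weight exceeds $W/2$, and *losing* otherwise. A proposal passes if its yes voters are winning.

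The weights are *tie-free* if no coalition has weight exactly $W/2$. In that case the complement of a losing coalition is winning. A *majority whale* is a voter who is winning alone. We call the weights *regular* if they are tie-free and there is no majority whale.

**Definition 1 (Winner-revealing tally).** A tally algorithm is *winner-revealing* if its output determines whether the proposal passed.

The winner-only, raw, corrected noised and full-disclosure algorithms of [1] are all winner-revealing.

> **Sequential Bribery Game**
>
> 1. The adversary publishes a *contract*. It consists of bribes $b_i\ge0$ and possibly randomized $\{0,1\}$-valued conditions $f_i$ on the $T$ published tallies. Its *cost* is $|\mathbf b|=\sum_i b_i$.
> 2. In round $t=1,\dots,T$, voter $i$ privately learns her utility $U_{it}$ from the rejection of proposal $t$. Passage has utility 0. All voters vote simultaneously, and the tally is published.
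> 3. Voter $i$ receives $b_i$ if $f_i=1$. Her payoff is this payment plus the sum of $U_{it}$ over rejected proposals.

Randomized conditions are also allowed in [1, Appendix A.1]. With them, a contract amounts to an expected payment in $[0,b_i]$ for each sequence of tallies. Our contracts can also be run without randomness, at the same cost, by giving each voter a few all-or-nothing bribes.

**Equilibrium.** We use perfect Bayesian equilibrium with *as-if-pivotal* voting, a standard refinement (see [7]). Suppose that, given later play, a voter's payoff depends on the current ballots only through the winner. Then she votes for the winner she strictly prefers, if there is one. This excludes equilibria in which everyone votes yes merely because nobody is pivotal.

## 4 A Rotation Attack

Regular weights admit a partition of the voters into groups $G_0,G_1,G_2$, any two of which together are winning. To see this, take a minimal winning coalition $A$ and a member $a$. The sets $\{a\}$, $A\setminus\{a\}$ and $A^c$ are all losing, so their complements are winning.

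The *rotation contract with step $y$* pays each member of $G_\ell$ the amount $y\cdot((\ell-j)\bmod 3)$, where $j$ is the number of rejections mod 3. It costs $2ny$.

**Theorem 2 (Rotation attack).** *Let the weights be regular and the tally winner-revealing. Let the utilities have any joint distribution with $|U_{it}|\le\bar U$. For $y>\bar U$, the rotation contract has an equilibrium, and in every equilibrium all $T$ proposals pass.*

*Proof.* Use backward induction. Suppose that all later proposals pass after every history, and let $j$ be the current number of rejections mod 3. Rejecting the current proposal changes the payoff of a voter outside $G_j$ by $U_{it}-y<0$. These voters therefore vote yes, and they are winning.

For existence, let $G_j$ vote no and everyone else vote yes. This respects the refinement. A lone deviator can cause a rejection only while she is outside $G_j$, and each such rejection lowers her payoff. ∎

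**Corollary 3 (Installments).** *In the setting of Theorem 2, suppose a decision with utilities $|U_i|\le\bar U$ is split into $T$ proposals with utilities $U_i/T$. Then any budget above $2n\bar U/T$ buys the whole decision.*

## 5 B-Privacy over Many Proposals: Definition

From now on $U_{it}=\mu_i+\sigma Z_{it}$, where $\sigma>0$ and the $Z_{it}$ are independent standard normals. We write $\Phi$ for their distribution function. The experiments of [1] use $\mu_i=\pm1$ and $\sigma=1$.

**Definition 4 ($T$-proposal B-privacy).** For $p\in(0,1)$, let $B^T_{\mathsf{tally}}(p)$ be the infimum cost of a contract that has an equilibrium and, in every equilibrium, has at most $1-p$ rejections in expectation.

Such a contract passes all $T$ proposals with probability at least $p$. For $T=1$ the two requirements coincide.

Write a sequence of winners as a binary string $h$, with 1 for passage. For $\tau\in\mathbb R^n$, let $R(\tau)$ be the probability of rejection when each voter $i$ votes yes exactly if $U_i\le\tau_i$. The function $R$ is nonincreasing in each coordinate.

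**Lemma 5 (Threshold voting).** *Let the tally be winner-revealing, and let the expected payments $g(h)\in\mathbb R^n$ depend only on the winners. Put $V(h)=g(h)$ for $|h|=T$. For shorter $h$, put $\tau(h)=V(h1)-V(h0)$, $\rho=R(\tau(h))$, and*
$$V(h)=(1-\rho)V(h1)+\rho V(h0)+\rho\mu+\sigma\,\mathbb E[Z\,\mathbb I\{\text{rejected}\}],\tag{1}$$
*where the last term is computed under the thresholds $\tau(h)$. Voting yes after $h$ exactly if $U_i\le\tau_i(h)$ is an equilibrium. It is the only one, up to the votes of indifferent types, which have probability zero.*

*Proof.* Suppose later rounds are played as described. Future utilities are independent of the past. So voter $i$'s expected remaining payoff is $V_i(h1)$ after passage and $U_i+V_i(h0)$ after rejection, whatever else is published. The refinement forces the stated threshold, and (1) is the resulting value. No one-round deviation is profitable, so by backward induction no deviation is. ∎

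Hence, for every winner-revealing tally algorithm,
$$B^T_{\mathsf{tally}}(p)\le B^T_{\mathsf{winner}}(p).\tag{2}$$
We write $B^T$ for the right-hand side. It is the most that any such algorithm can achieve. By Lemma 5, it does not change if the adversary may choose the equilibrium. For $T=1$, paying $b_i$ on passage gives the threshold $b_i$, as in [1].

**Proposition 6 (Majority whale).** *If voter 1 is a majority whale and $\mu_1>0$, then every tally algorithm has $B^T_{\mathsf{tally}}(p)\ge(T-1)\mu_1-\sigma\sqrt T$.*

*Proof.* Always voting no earns the whale at least $T\mu_1$. Let $\rho_t$ be the equilibrium probability of rejection in round $t$, so that $\sum_t\rho_t\le1$. By Cauchy–Schwarz, her equilibrium payoff is at most $b_1+\mu_1+\sigma\sum_t\sqrt{\rho_t}\le b_1+\mu_1+\sigma\sqrt T$. ∎

## 6 B-Privacy over Many Proposals: Computation

### 6.1 Cycle contracts

**Definition 7 (Cycle contract).** A cycle contract has states $j\in\mathbb Z_m$. State $j$ carries a payment vector $g^j\in\mathbb R_{\ge0}^n$ and an integer $k_j\ge0$, with $k_0=0$. Play starts in state 0.

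Position $(j,r)$ means state $j$ with $r$ proposals left. It is *open* if $r>k_j$ and *closed* otherwise. At an open position, a rejection moves the state to $j+1$ and a passage leaves it unchanged. At a closed position the state does not change. The final state $j$ determines the payments $g^j$. The cost is $\sum_i\max_j g_i^j$.

Thus state $j$ concedes the last $k_j$ proposals to the voters. A conceded proposal is worth $u=\mathbb E[U\,\mathbb I\{\text{rejected}\}]\in\mathbb R^n$, computed under thresholds 0. If proposals always passed at open positions, the value of $(j,r)$ would be
$$v(j,r)=g^j+\min(k_j,r)\,u,$$
and the thresholds at an open position would be
$$\hat\tau(j,r)=v(j,r-1)-v(j+1,r-1)=g^j-g^{j+1}+\bigl(k_j-\min(k_{j+1},r-1)\bigr)u.\tag{3}$$
It is enough to check these nominal thresholds.

**Lemma 8 (Cycle lemma).** *Suppose that every open position with $r\le T$ satisfies $R(\hat\tau-2\eta\mathbf 1)\le\varepsilon$ and $\|\hat\tau-\mu\|_\infty\le M$, where*
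$$T(M+\sigma)\sqrt\varepsilon\le\eta\quad\text{and}\quad T^2\varepsilon\le1-p.\tag{4}$$
*Then $B^T$ is at most the cost of the cycle contract.*

The proof is in Appendix A.1.

### 6.2 The price of a sequence

Write $x^+=\max(x,0)$, and let
$$C=\min_{S\text{ winning}}\ \sum_{i\in S}\mu_i^+$$
be the price of a cheapest winning coalition. In the *small-noise limit* we fix $\mathbf w$, $\mu$ and $p$, and let $\sigma\to0$ and $T\to\infty$ with $\sigma^2\log T\to0$.

**Theorem 9 (Between two and three).** *Let the weights be regular and $C>0$. In the small-noise limit, $B^1\to C$ and*
$$2C-o(1)\ \le\ B^T\ \le\ \min\{3C,\ 2C+4\max_i\mu_i\}+o(1).$$

The proof is in Appendices A.2 and A.3.

**Intuition.** For the upper bound, let $A$ be a cheapest winning coalition. A first rejection takes away $A$'s payments and concedes the last proposal. Two proposals are then at stake, so $A$ must be offered twice its price. A second rejection restores the payments but withdraws the concession. For voters outside $A$, this trades a later rejection for a present one. They are indifferent, and a negligible rotation makes them vote yes. Together with one member of $A$, whose payment is held fixed, they are winning.

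For the lower bound, follow the history in which every proposal is rejected. The drops in expected payments must total about $C$ per round on average. But voter $i$'s drops total at most $b_i$ in any two consecutive rounds.

### 6.3 Dependence on the minimum decisive coalition

Suppose $\mu_i=1$ for opponents and $\mu_i=-1$ for supporters, and the opponents are winning. Then $C$ is the least number of opponents who must switch sides, which is the MDC of [1].

**Theorem 10 (Sharp bounds in the MDC).** *For regular weights, means $\pm1$ and MDC $K\ge1$, the small-noise limit satisfies*
$$2K-o(1)\ \le\ B^T\ \le\ \min\{3K,\,2K+4\}+o(1).$$
*For every $K\ge2$, both ends are best possible. Some such electorate has $B^T\to2K$. For every $\gamma>0$, another has $\liminf B^T\ge\min\{3K,2K+4\}-\gamma$.*

The bounds are a special case of Theorem 9. Sharpness is proved in Appendix A.4.

> **Key Finding.** In the small-noise limit, a regular electorate with means $\pm1$ and MDC 5 charges 5 for one proposal under winner-only tallies. No winner-revealing tally algorithm makes it charge more than 14 for the whole sequence.

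## 7 Unit Noise

The attacks do not depend on the noise being small.

**Theorem 11 (Unit noise).** *Let $\sigma=1$, fix $p\in[0.9,1)$, and let the weights be regular. The following hold for all $T\ge1$, with constants depending only on $p$.*

1. *If all $|\mu_i|\le1$, then $B^T=O(n\sqrt{\log(nT)})$.*
2. *If all $\mu_i=1$ and the MDC is $K$, then $B^T=O(K\sqrt{\log(nT)})$.*
3. *If all $\mu_i=1$ and the weights are equal (so $n\ge3$ is odd), then $B^T=\Theta(n+\sqrt{n\log T})$.*

*In the setting of part 3, if $n\to\infty$ and $\log T=o(n)$, then eventually $B^T\le3.4n<4B^1$.*

The proof is in Appendix A.5.

## 8 Conclusion

For regular weights, we have bounded the protection that any winner-revealing tally algorithm can give to a sequence of proposals. In the small-noise limit it is at most that of three proposals. A DAO should therefore compare its B-privacy with what an adversary gains from the whole sequence, rather than from one vote. A defense against these attacks has to change something other than the tally.

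Three questions remain open.

- **Unequal weights at unit noise.** We do not know the order of $B^T$ for general weights and mixed leanings when $\sigma=1$.
- **Persistent utilities.** Theorem 2 allows any correlation between rounds, but needs bounded utilities. With unbounded persistent utilities, voters might resist by building reputations.
- **Commitment by voters.** The voters of Example 1 would all gain from a binding agreement to reject three proposals in a row. Whether such agreements can be supported without also helping the briber is unknown.

## References

[1] S. Breckenridge, D. Vilardell, A. Fábrega, A. Zhao, P. McCorry, R. Solari, A. Juels. B-Privacy: Defining and enforcing privacy in weighted voting. arXiv:2509.17871, 2025.

[2] E. Dal Bó. Bribing voters. *American Journal of Political Science* 51, 2007.

[3] C. Louis-Sidois, L. Musolff. Buying voters with uncertain instrumental preferences. *Theoretical Economics* 19, 2024.

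[4] Y. Chen, J. Zápal. Sequential vote buying. *Journal of Economic Theory* 205, 2022.

[5] R. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory* 12, 1976.

[6] K. Nakamura. The vetoers in a simple game with ordinal preferences. *International Journal of Game Theory* 8, 1979.

[7] S. N. Ali, B. D. Bernheim, A. W. Bloedel, S. Console Battilana. Who controls the agenda controls the polity. arXiv:2212.01263, 2022.

[8] D. Abreu, P. Milgrom, D. Pearce. Information and timing in repeated partnerships. *Econometrica* 59, 1991.

[9] C. Laux. Limited-liability and incentive contracting with multiple projects. *RAND Journal of Economics* 32, 2001.

[10] M. O. Jackson, H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica* 75, 2007.

[11] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.

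[12] A. Bennett, P. Vander Vos, M. Belenkiy, D. V. Le. Concave is the new linear: Sybil attacks collapse anti-plutocratic DAO voting. arXiv:2605.18990, 2026.

## A Additional Theorems and Proofs

### A.1 Proof of the cycle lemma

The values in Lemma 5 depend on the history only through the position. Let $E_r=\max_j\|V(j,r)-v(j,r)\|_\infty$. We show by induction that $E_r\le r(M+\sigma)\sqrt\varepsilon$ for $r\le T$. By (4), this bound is at most $\eta$.

From a closed position on, all thresholds are 0, so $V=v$ there. In particular $E_0=0$.

At an open position $(j,r)$, the true thresholds differ from $\hat\tau$ by at most $2E_{r-1}\le2\eta$. So the rejection probability is $\rho\le\varepsilon$. Since $v(j,r)=v(j,r-1)$, equation (1) gives
$$\begin{aligned}(V-v)(j,r)={}&(1-\rho)(V-v)(j,r-1)+\rho\,(V-v)(j+1,r-1)\\&+\rho(\mu-\hat\tau)+\sigma\,\mathbb E[Z\,\mathbb I\{\text{rejected}\}].\end{aligned}$$
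By Cauchy–Schwarz, each coordinate has absolute value at most $E_{r-1}+M\varepsilon+\sigma\sqrt\varepsilon$. As $\varepsilon\le1$, this completes the induction.

Until the first rejection, every proposal is voted on at an open position, because $k_0=0$. So some rejection occurs with probability at most $T\varepsilon$. The expected number of rejections is at most $T^2\varepsilon\le1-p$. ∎

### A.2 Theorem 9: one proposal and the upper bound

Let $A$ be inclusion-minimal among the winning coalitions of price $C$. Then every proper subset of $A$ is losing, and $|A|\ge2$. Put $q_i=\mu_i^+$ for $i\in A$ and $q_i=0$ otherwise.

**One proposal.** Fix $\gamma>0$. Paying $q_i+\gamma/n$ on passage to each $i\in A$ costs at most $C+\gamma$ and succeeds with probability tending to 1.

Conversely, suppose $|\mathbf b|\le C-\gamma$. Then every winning coalition contains a voter with $\mu_i-b_i\ge\gamma/n$. Since $\tau_i\le b_i$, the proposal passes with probability at most $n\Phi(-\gamma/(n\sigma))\to0$. Hence $B^1\to C$.

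**Two cycle contracts.** Choose distinct $a,a'\in A$, and let $e_i$ be the $i$th unit vector. Each table also lists a coalition $S_j$ for each state.

| $j$ | $g^j$ | $k_j$ | $S_j$ |
|---|---|---|---|
| 0 | $3q$ | 0 | $A$ |
| 1 | $0$ | 2 | $\{a\}^c$ |
| 2 | $3q_ae_a$ | 1 | $A^c\cup\{a\}$ |

| $j$ | $g^j$ | $k_j$ | $S_j$ |
|---|---|---|---|
| 0 | $2q+2q_ae_a$ | 0 | $A$ |
| 1 | $2q_ae_a$ | 1 | $A^c\cup\{a\}$ |
| 2 | $2q+2q_{a'}e_{a'}$ | 0 | $A$ |
| 3 | $2q_{a'}e_{a'}$ | 1 | $A^c\cup\{a'\}$ |

Their costs are
$$3C\quad\text{and}\quad2C+2q_a+2q_{a'}.\tag{5}$$
By regularity and the minimality of $A$, every $S_j$ is winning. In each table, no voter belongs to all the $S_j$.

Since $C>0$, the voters with $\mu_i\le0$ are losing. So a conceded proposal is rejected with probability tending to 1, and $u\to\mu$. By (3), uniformly over open positions,
$$\hat\tau-\mu=g^j-g^{j+1}-\lambda\mu+o(1),\qquad\lambda=1+\min(k_{j+1},r-1)-k_j.$$
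We claim that $g_i^j-g_i^{j+1}\ge\lambda\mu_i$ for all $i\in S_j$.

- In a row with $S_j=A$, the payment difference is $3q$ with $1\le\lambda\le3$, or $2q$ with $1\le\lambda\le2$. The claim follows from $q_i=\mu_i^+$.
- In every other row, $k_{j+1}=k_j-1$ and $r-1\ge k_j$, so $\lambda=0$. The payment difference vanishes on $S_j$.

**Breaking indifference.** Fix $\theta>0$. For each voter $i$, choose a state $j(i)$ with $i\notin S_{j(i)}$. Add $\theta\cdot((j(i)-j)\bmod m)$ to $g_i^j$ for every $j$. This adds at most $3n\theta$ to the cost, and raises $g_i^j-g_i^{j+1}$ by $\theta$ whenever $i\in S_j$.

For small $\sigma$ we now have $\hat\tau_i\ge\mu_i+3\theta/4$ on $S_j$. Take $\eta=\theta/8$. A rejection needs a no vote from $S_j$, so
$$R(\hat\tau-2\eta\mathbf1)\le\varepsilon:=n\,e^{-\theta^2/(8\sigma^2)}.$$
The quantity $M$ stays bounded, and $\sigma^2\log T\to0$ gives $T^2\varepsilon\to0$. So (4) eventually holds. Since $\theta$ was arbitrary, $\limsup B^T$ is at most each of the costs in (5). ∎

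### A.3 Theorem 9: the lower bound

The next lemma extracts a chain of payment vectors from any successful contract.

**Lemma 12 (Rejection chain).** *Consider a winner-only contract with bribes $\mathbf b$ and at most one expected rejection. Let $L\le T$ and $\kappa=(n+2L)\sigma$. There are vectors $x^0,\dots,x^L\in\prod_i[0,b_i]$, reals $\lambda_1,\dots,\lambda_L$ and winning coalitions $S_1,\dots,S_L$ such that*
$$\sum_{t=1}^L\lambda_t\ge L-1\qquad\text{and}\qquad x_i^{t-1}-x_i^t\ge\lambda_t\mu_i-\kappa\quad\text{for all }i\in S_t.\tag{6}$$

*Proof.* Given a history $h$, let $\bar g(h)$ be the expected payment vector and $N(h)$ the expected number of future rejections. By averaging, some history $h^*$ of length $T-L$ has $N(h^*)\le1$. For every $h$ extending $h^*$, unrolling (1) gives
$$|V_i(h)-\bar g_i(h)-N(h)\mu_i|\le L\sigma.\tag{7}$$

Fix such an $h$ with $|h|<T$. Let $\tau$ be its thresholds and $P=1-R(\tau)$ its probability of passage. Put $\lambda(h)=1+N(h0)-N(h)$. Conditioning on the next winner gives
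$$\bar g(h)-\bar g(h0)=P\,\bigl(\bar g(h1)-\bar g(h0)\bigr),\qquad\lambda(h)=P\,\bigl(1+N(h0)-N(h1)\bigr).$$
Applying (7) to $h1$ and $h0$, we get
$$\bar g_i(h)-\bar g_i(h0)-\lambda(h)\mu_i\ge P(\tau_i-\mu_i)-2L\sigma.\tag{8}$$

Let $S(h)=\{i:P(\tau_i-\mu_i)\ge-n\sigma\}$. We claim that $S(h)$ is winning. If not, then $P>0$ and passage needs a yes vote from some $i\notin S(h)$. Such a vote requires $Z_i<-n/P$. By Markov's inequality and $\mathbb E|Z_i|<1$, this has probability less than $P/n$. A union bound then gives $P<P$, a contradiction.

Let $h_t=h^*0^t$, and take $x^t=\bar g(h_t)$, $\lambda_t=\lambda(h_{t-1})$ and $S_t=S(h_{t-1})$. The second part of (6) follows from (8). The first follows because $\sum_t\lambda_t$ telescopes to $L-N(h^*)$. ∎

Now fix an even $L$. For each $t$,
$$\sum_i(x_i^{t-1}-x_i^t)^+\ge\lambda_tC-n\kappa.$$
This is trivial if $\lambda_t<0$. Otherwise, each $i\in S_t$ contributes at least $\lambda_t\mu_i^+-\kappa$.

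For any $x,x',x''\in[0,b_i]$ we have $(x-x')^++(x'-x'')^+\le b_i$. Summing over the steps in pairs gives
$$\tfrac L2\,|\mathbf b|\ge(L-1)C-Ln\kappa.$$
So $B^T\ge2C(1-1/L)-2n(n+2L)\sigma$ for all $T\ge L$. Let $\sigma\to0$ and then $L\to\infty$. ∎

### A.4 Sharpness in Theorem 10

**The lower end.** Take $2K+3$ equal voters, exactly two of whom are supporters. A cheapest minimal winning coalition consists of both supporters and $K$ opponents. Choose $a,a'$ to be the supporters. The second cost in (5) is then $2K$.

**The upper end.** Let $D$ be a large integer. Take $K$ whales of weight $2D$ and $2(K-1)D+1$ small voters of weight 1, all with $\mu_i=1$. The total weight is odd, and a coalition wins exactly if its weight exceeds $(2K-1)D$. The weights are therefore regular, and the MDC is $K$. Every winning coalition contains a whale. A winning coalition that omits a whale contains more than $D$ small voters.

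Consider a contract that meets Definition 4. We may assume $|\mathbf b|\le3K$. Number the whales so that $b_1\ge\dots\ge b_K=:\beta$. Apply Lemma 12 with $L$ even, and put
$$\ell_t=\lambda_t-\kappa-3K/D,\qquad\Lambda=\sum_t\ell_t.$$
Call step $t$ *full* (F) if $S_t$ contains every whale, and *partial* (P) otherwise. For each partial step, choose a whale in $S_t$ as its *witness*. From (6) we obtain two facts.

- If whale $i$ belongs to $S_t$ throughout an interval of steps, the $\ell_t$ in that interval sum to at most $b_i$. In particular, a run of full steps sums to at most $\beta$.
- A partial step has $\ell_t\le0$, since $S_t$ contains a small voter with $b_i\le3K/D$.

Any two consecutive steps thus sum to at most $\beta$, so $\Lambda\le L\beta/2$.

Next let $\omega=(b_1+b_2+2\beta)/12$. While at least six steps remain, remove an initial block according to the following table. The cases are exhaustive. In each row, the first bound comes from the two facts, and the others from $\beta\le b_2\le b_1$.

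| The remaining steps begin with | Block length | Bound on the block's sum |
|---|---|---|
| anything but FPF | 3 | $\beta\le3\omega$ |
| FPF, witness not 1 | 4 | $\min(b_2,2\beta)\le4\omega$ |
| FPF but not FPFPF, witness 1 | 5 | $\min(b_1,2\beta)\le(5b_1+14\beta)/12\le5\omega$ |
| FPFPF, both witnesses 1 | 6 | $\min(b_1,3\beta)\le(b_1+3\beta)/2\le6\omega$ |
| FPFPF, first witness 1, second not 1 | 6 | $\beta+b_2\le6\omega$ |

Each block averages at most $\omega$ per step. At most five steps are left over, and each is at most $\beta\le3\omega$. Hence $\Lambda\le(L+15)\omega$.

Put $\nu=\Lambda/(L+15)$. We have shown that $\omega\ge\nu$ and $\beta\ge2\nu$. Also $|\mathbf b|\ge b_1+b_2+(K-2)\beta$.

- For $K\ge4$, this gives $|\mathbf b|\ge12\omega+(K-4)\beta\ge(2K+4)\nu$.
- For $K\in\{2,3\}$, the inequality $b_1+b_2\ge2\beta$ gives $|\mathbf b|\ge\frac K4(b_1+b_2+2\beta)\ge3K\nu$.

Finally, $\Lambda\ge L-1-L(\kappa+3K/D)$. Letting $\sigma\to0$ and then $L\to\infty$ yields
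$$\liminf B^T\ge(1-3K/D)\min\{3K,2K+4\}.$$
Taking $D$ large completes the proof. ∎

### A.5 Proof of Theorem 11

**Part 1.** The rotation contract is a cycle contract with all $k_j=0$. Take step $y=z+3$ with $z>0$, and $\eta=1$. In state $j$, every voter outside $G_j$ has $\hat\tau_i-2\ge\mu_i+z$. So we may take $\varepsilon=ne^{-z^2/2}$ and $M=2z+7$. Condition (4) holds for some $z=O(\sqrt{\log(nT)})$, and the cost is $2ny$.

**Part 2.** Here $u_i=R(0)+\mathbb E[Z_i\mathbb I\{\text{rejected}\}]$. The second term lies in $[0,1]$, because rejection is an increasing event in $Z_i$. Fair-coin votes would reject with probability exactly $1/2$, and each voter is more likely than that to vote no. So $R(0)\ge1/2$, and $u_i\in[1/2,2]$.

Let $A$ be a winning coalition of size $K$, let $a\in A$, and put $s=\lceil2(z+3)\rceil$. Use the three-state contract
$$(g^0,g^1,g^2)=(5s\mathbf1_A,\ 0,\ 5se_a),\qquad(k_0,k_1,k_2)=(0,2s,s),$$
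with the coalitions $S_j$ from the first table of Appendix A.2. By (3), $\hat\tau_i\ge5s-4s$ on $S_0$ in state 0. In states $j=1,2$, we have $\hat\tau_i=su_i$ on $S_j$. Each of these is at least $z+3$, and $M\le5s+1$. As in part 1, some $z=O(\sqrt{\log(nT)})$ suffices. The cost is $5sK$.

**Part 3, upper bound.** Use the rotation contract with groups as equal as possible, step $z+3$ and $\eta=1$. At least $\lfloor2n/3\rfloor$ voters lie outside $G_j$. A rejection needs no votes from at least
$$\lfloor2n/3\rfloor-(n-1)/2\ge(n-1)/6\ge n/9$$
of them. Under the thresholds $\hat\tau-2\eta\mathbf 1$, this has probability at most $2^ne^{-z^2n/18}$. For $z\ge6$ we may therefore take $\varepsilon=e^{-z^2n/36}$. Then (4) holds for some $z=O(1+\sqrt{(\log T)/n})$, and the cost is $2n(z+3)$.

**Part 3, lower bound.** Consider a contract with at most $0.1$ expected rejections. Each all-pass history $1^t$ is reached with probability at least $0.9$. So there is a round $t$ whose rejection probability after $1^{t-1}$ is at most $1/(9T)$. The expected number of rejections after $1^t$ is at most $1/9$. Define $\zeta>1$ by $\Phi(-\zeta)=1/(9T)$.

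All values $V_i(h)$ are nonnegative by (1), since rejection is increasing in $Z_i$. Put $v_i=V_i(1^t)$ and $\bar v=\frac1n\sum_iv_i$. The thresholds after $1^{t-1}$ satisfy $\tau_i\le v_i$. We bound $\bar v$ from both sides.

For a standard normal $Z$ and any event $E$,
$$\mathbb E[Z\,\mathbb I_E]\le\zeta\Pr[E]+\mathbb E(Z-\zeta)^+\le\zeta\Pr[E]+\Phi(-\zeta).$$
The last step integrates the bound $\Phi(-x)\le\Phi'(x)$ over $x\ge\zeta>1$. Apply this to $n^{-1/2}\sum_iZ_{is}$ and the event of rejection in round $s$, for each $s>t$, conditionally on $1^t$. We obtain
$$\bar v\le\frac{|\mathbf b|}n+\frac19+\frac{\zeta+1}{9\sqrt n}\le\frac{|\mathbf b|}n+\frac19+\frac{2\zeta}{9\sqrt n}.\tag{9}$$

For the other side, let $c=\max(1,4\bar v)$. Keep the thresholds of round $t$, but draw its utilities from $\mathcal N(c,1)$. Voter $i$ then votes yes with probability at most
$$\Phi(v_i-c)\le0.16+0.84\,v_i/c.$$
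This inequality holds by convexity for $v_i\le c$, and trivially for $v_i>c$. So the number of yes votes has mean at most $0.37n$ and variance at most $n/4$. Passage requires it to exceed its mean by at least $n/8+1/2\ge\sqrt n/2$. By Cantelli's inequality, rejection has probability at least $1/2$.

By the Neyman–Pearson lemma, an event of probability at least $1/2$ under $\mathcal N(c\mathbf1,I)$ has probability at least $\Phi(-(c-1)\sqrt n)$ under $\mathcal N(\mathbf1,I)$. Our choice of $t$ therefore gives $(c-1)\sqrt n\ge\zeta$. In particular $c>1$, so $4\bar v=c\ge1+\zeta/\sqrt n$. Together with (9), this yields
$$|\mathbf b|\ge\frac{5n+\zeta\sqrt n}{36}=\Omega\bigl(n+\sqrt{n\log T}\bigr).$$

**The factor four.** Use the balanced rotation contract with step $1.7$ and $\eta=0.005$. Since $\frac23\Phi(0.69)>0.502$, Hoeffding's inequality allows $\varepsilon=e^{-\Omega(n)}$. If $\log T=o(n)$, then (4) eventually holds, and $B^T\le3.4n$.

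For a single proposal, the expected number of yes votes is at most $n\Phi(-1)+|\mathbf b|/\sqrt{2\pi}$. By Chebyshev's inequality, success with probability at least $0.9$ requires this expectation to be at least $n/2-\sqrt n$. Since $\sqrt{2\pi}\,(1/2-\Phi(-1))>0.855$, eventually $B^1>0.85n$. ∎
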